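# LEARNING SINGULAR PHYLOGENIES IN POLYNOMIAL TIME FROM CONDITIONAL SAMPLES

Claude

*Autonomous unpublished manuscript*

We study the problem of learning phylogenies whose transition matrices may be singular. Mossel and Roch showed that, from ordinary samples, this problem contains parity with noise. We show that it is tractable if the learner can draw samples conditioned on the states of some of the leaves. For any fixed number of hidden states, we give a polynomial-time algorithm that learns every Markov model on an unknown tree in total variation. It also learns latent graphical models of bounded treewidth and unknown structure. The main step finds, in any distribution that has one, a bipartition of the variables of approximately low rank. We also answer a question of Mossel and Roch: under the noisy parity assumption, no lower bound on the determinants that tends to 0 suffices for learning from ordinary samples.

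*Key words and phrases.* Evolutionary trees, hidden Markov models, PAC learning, conditional sampling, flattenings.

**1. Introduction.** This paper is about learning Markov models on unknown trees when nothing is assumed about the transition matrices.

A phylogeny describes how a character, such as a site of DNA, is passed from an ancestor to $n$ living species. The character moves down a tree and mutates along each edge according to a transition matrix. Only the states at the leaves are seen. When the tree is a caterpillar, one obtains a hidden Markov model (HMM). The learning problem is to approximate the distribution at the leaves in time polynomial in $n$.

Cryan, Goldberg and Goldberg [8] solved this problem for two states. Mossel and Roch [16] solved it for any fixed number of states under a nonsingularity condition. They also showed, following [13], that singular models with four states encode parity with noise.

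A learner has two tasks: to detect the dependence among the leaves, and to organize it along a tree. Noisy parity shows that the first task is hard. It says nothing about the second, since a parity fits every tree and is easily found by a learner who may choose the inputs. Is the unknown tree a second source of hardness? To isolate this question we allow *conditional samples* [3, 6]: the learner may prescribe the states of any set of leaves and sample the others.

Earlier work falls into three groups.

- With ordinary samples, efficient algorithms rely on having two states [8, 12] or on quantitative rank conditions [11, 16].
- With conditional samples, rank conditions can be dropped for HMMs. Mahajan, Kakade, Krishnamurthy and Zhang [15] began this line of work, and Liu and Moitra [14] gave an algorithm for all HMMs. It conditions only on prefixes and is polynomial in the number of states, but it is given the order of the chain.
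- Methods that find the structure need it to be visible. Distance methods [10] require nonsingular edges. Minimizing mutual information [17] requires all variables to be observed. A recent algorithm for the topology of quantum tree networks [7] assumes a gap.

Our main contribution is a polynomial-time algorithm that uses conditional samples and needs neither the tree nor any such condition. To our knowledge, none was known even for HMMs of unknown order.

To see the difficulty, let the leaves carry elements of a nonabelian group, uniform subject to their product in an unknown order being the identity. Any $n-1$ leaves are independent, so the marginals on quartets say nothing about the order. Structures of this kind can be mixed and nested, and they can be present at every inverse-polynomial strength. Low rank is therefore only ever known approximately, and an algorithm that loses a constant factor in accuracy per leaf takes exponential time.

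We use three ideas. First, approximate low rank of a union of many sets is controlled, with polynomial loss, by unions of boundedly many of them. Second, a determinant test applied on both sides of a split makes the error shrink rather than accumulate. Third, whenever this test gives a wrong answer, it produces an instance of smaller rank.

Section 2 describes the algorithm and Section 3 contains its analysis.

1.1. *Definitions and results.* Let $\mathcal C$ be a finite alphabet with $|\mathcal C|\ge2$, and let $\pi$ be a distribution on $\mathcal C^n$. A set $A\subseteq[n]$, which we call a *split*, turns $\pi$ into a matrix with rows indexed by $\mathcal C^A$ and columns by $\mathcal C^{[n]\setminus A}$. This is the *flattening* of $\pi$ at $A$ (see, e.g., [1]).

DEFINITION 1. The distribution $\pi$ has *width at most $k$* if there is a tree with leaf set $[n]$ and degrees at most 3 such that the flattening at the split of every edge has rank at most $k$.

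A phylogeny with $k$ hidden states has width at most $k$, by the Markov property. The observed variables of a graphical model with $k$ states and treewidth $w$ have width at most $k^{w+1}$: attach each of them as a leaf to a binary tree decomposition. Conditioning and taking marginals do not increase the width.

The *conditional oracle* takes $S\subseteq[n]$ and $y\in\mathcal C^S$, and returns an independent sample from $\pi(\cdot\mid x_S=y)$. Its answer is arbitrary if $y$ has probability 0. As in [13], the learner must output a distribution through an *evaluator*, which computes probabilities, and a *generator*, which draws samples. Neither may call the oracle.

THEOREM 1. *For every $k$ there is an algorithm with the following property. Given the conditional oracle of a distribution $\pi$ on $\mathcal C^n$ of width at most $k$, it outputs, with probability at least $1-\delta$, an evaluator and a generator for a distribution within total variation distance $\varepsilon$ of $\pi$. Its running time is $\mathrm{poly}(n,|\mathcal C|,1/\varepsilon,1/\delta)$.*

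The degree of the polynomial depends on $k$. The output is built from an arithmetic formula and need not be a phylogeny.

As an application, consider an unknown read-once formula of bounded fan-in whose gates are arbitrary random functions on a fixed alphabet. The joint law of a uniform input and the output has bounded width. Replace the output by a uniform symbol with probability $1/2$. Conditional samples can then be simulated from membership queries by rejection, so such formulas are learnable with membership queries. Deterministic gates are treated in [5], and noisy AND and OR gates in [18].

1.2. *Finding a split.* Write $\|Z\|$ for the sum of the absolute values of the entries of an array $Z$. Let $\rho_r(Z;A)$ be the distance, in this norm, from the flattening of $Z$ at $A$ to the matrices of rank at most $r$.

A distribution may have exponentially many splits of low rank, so we describe them by lattices. A *lattice* is a family of sets closed under union and intersection. It is determined by its least set, its greatest set, and the pairs $(a,b)$ such that each of its sets containing $a$ contains $b$. We always store lattices in this form.

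Theorem 1 follows from the next result, which involves no tree.

THEOREM 2. *For all integers $k,e\ge1$, there are constants $s,C$ and an algorithm with the following property. Let $m\ge Cn|\mathcal C|$, and let $\pi$ be a distribution on $\mathcal C^n$ such that $\rho_k(\pi;A^*)\le m^{-s}$ for an unknown split $A^*$. Given $m$ and the conditional oracle, the algorithm outputs a list of lattices in time $m^C$. With probability at least $1-1/m$, some lattice $\mathcal L$ in the list satisfies*

$$A^*\in\mathcal L\qquad\text{and}\qquad\rho_k(\pi;A)\le m^{-e}\quad\text{for all }A\in\mathcal L.$$

1.3. *Hardness of learning from ordinary samples.* The algorithm of [16] for general trees needs determinants bounded below by a constant. Its authors asked whether $n^{-c}$, or even $\log^{-c}n$, would do. The answer is no under their *noisy parity assumption*. It states that, for some noise rate $0<\alpha<1/2$, parities of uniform bits cannot be PAC-learned in polynomial time.

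THEOREM 3. *Let $\beta_n\to0$ be positive and computable in time $\mathrm{poly}(n)$. Consider four-state phylogenies on $n$ leaves in which every vertex is uniformly distributed and every transition matrix satisfies $\beta_n<|\det P|<1/2$. Under the noisy parity assumption, no polynomial-time algorithm learns an evaluator for these models from ordinary samples, even if it is given the tree.*

The short proof is in the Appendix.

## 2. Overview of the algorithm.

To prove Theorem 1, we find a balanced split, express $\pi$ through $k$ conditional distributions on each side, and recurse (Section 3.5). Here we describe the algorithm of Theorem 2.

It fixes all coordinates at a random point and then frees them one at a time, keeping a lattice of low-rank splits that contains $A^*$. The lattice shrinks through deductions of the form "if $a\in A^*$ then $b\in A^*$." Guessing a few elements and propagating such implications goes back to split decomposition of graphs [9]. In our setting a deduction can be false, because the rank at $A^*$ may have grown. The algorithm guesses when this happens, and it happens a bounded number of times.

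2.1. *Flat tensors.* A *tensor* on a finite set $N$ of coordinates is a function $Z:\mathcal C^N\to\mathbb R$. These form the normed space $\ell^1(N)$. A linear map $T:\ell^1(A)\to\ell^1(A')$ acts column by column on any tensor whose coordinates include $A$, and $\|TZ\|\le\|T\|\|Z\|$. Linear functionals are the case $A'=\emptyset$. Maps on disjoint sets of coordinates commute.

For $I\subseteq A\subseteq N$, let

$$v_r(Z;I,A)=\max_\phi\ \rho_{r-1}(\phi Z;I),$$

where $\phi$ ranges over functionals of norm at most 1 on $\ell^1(A\setminus I)$. This measures how well rank $r$ is still seen between $I$ and $N\setminus A$ when the coordinates in between are eliminated. Note that $v_r(Z;A,A)=\rho_{r-1}(Z;A)$.

Both $\rho_r$ and $v_r$ are 1-Lipschitz in $Z$. A map $T$ acting within one side of the split multiplies $\rho_r$ by at most $\|T\|$. Likewise, a map acting within one of $I$, $A\setminus I$, $N\setminus A$ multiplies $v_r$ by at most $\|T\|$.

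DEFINITION 2. Let $r,\lambda,e$ be positive integers. A tensor $Z$ is *$(r,\lambda,e)$-flat* on a lattice $\mathcal L$ if $\|Z\|\le m^\lambda$ and, for all $I\subseteq A$ in $\mathcal L$,

$$\rho_r(Z;A)\le m^{-e},\qquad v_r(Z;I,A)\ge m^{-\lambda}.$$

2.2. *The test.* Given $Z$, $r$ and a split $A$ with complement $B$, define a linear map $L_A$ on $\ell^1(A)$ by

$$(L_Au)(x^0_A,x^1,\dots,x^r)=\det\big[\,u(x^i_A),\ Z(x^i_A,x^1_B),\ \dots,\ Z(x^i_A,x^r_B)\,\big]_{i=0}^r.$$

Here $x^1,\dots,x^r$ live on $r$ new copies of $N$. When $Z$ has rank $r$ at $A$, the kernel of $L_A$ is its column space.

A pair $(a,b)$ is *open* if some set of $\mathcal L$ contains $a$ but not $b$. Let $\bar a$ be the least set of $\mathcal L$ containing $a$, and let $\underline b$ be the complement of the greatest set avoiding $b$. For an open pair these are disjoint, and we put

$$Y_{ab}=L_{\bar a}L_{\underline b}Z.$$

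If $\|Y_{ab}\|$ is large, we deduce that $a\in A^*$ implies $b\in A^*$. If this deduction is false, then $Y_{ab}$ has smaller approximate rank at $A^*$ than $Z$ has. We treat it recursively and pass to the *joined tensor*

$$Z^+=(\mathrm{id}\oplus\kappa L_{\bar a})(\mathrm{id}\oplus\kappa L_{\underline b})Z=\begin{pmatrix}Z&\kappa L_{\underline b}Z\\ \kappa L_{\bar a}Z&Y_{ab}/\|Y_{ab}\|\end{pmatrix},\qquad\kappa=\|Y_{ab}\|^{-1/2}.$$

Each direct sum uses one more coordinate as a switch, and in its first summand the new copies of $N$ are frozen at a fixed value.

A set $A\in\mathcal L$ containing $a$ but not $b$ is regarded as a split of $Y_{ab}$ and of $Z^+$. The coordinates created from $\bar a$ are added to $A$, and those created from $\underline b$ to its complement. We keep the same name for the extended split.

2.3. *Subroutines.* Let $\|Z\|=1$, so that $|Z|$ is a distribution, and number the coordinates $1,\dots,|N|$. For $x$ drawn from $|Z|$, the *slice* $Z^{x,t}$ is the tensor on $[t]$ obtained by fixing the later coordinates to $x_{>t}$ and rescaling to norm 1.

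A lattice computed from one slice could depend on that slice too strongly. We therefore follow many slices together. The algorithm keeps a weighted list of *particles*, which share the coordinate set and the lattice but carry their own tensors. When a subroutine copies or deletes a particle, the change persists in its callers, and copies inherit the callers' tensors.

Put $J=3\cdot k!$, $K=4J+2$ and $p=m^{-K}$. The argument $F:\mathbb N\to\mathbb N$ below specifies the accuracy wanted as a function of $\lambda$. The integer $c=c(k)$ and the functions $G_{h,r}$ and $F_2$ are fixed in Section 3.

---

**Algorithm** REFINE$(h,r,\lambda,F)$

**Input:** a lattice $\mathcal L$; a tensor $Z$ for each particle.

- For $e=G_{h,r}(\lambda),\dots,F(\lambda)-1$, perform the following *round*.
  - Let $\theta=m^{-3e/2}$. For each open pair, each particle estimates $\|Y_{ab}\|$ to within $\theta/2$ and *flags* the pair if the estimate is at least $\theta$. A pair is *popular* if a fraction at least $m^{-4}$ of the current weight flags it.
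  - For each popular pair $(a,b)$, start a separate branch, called a *jump*:
    * Keep only the particles that flag $(a,b)$. If $h=1$, abandon the branch.
    * Run GROW$(h-1,F_2)$ on $Y_{ab}/\|Y_{ab}\|$, obtaining $(r_2,\lambda_2,\mathcal L_2)$. If $r+r_2>h$, abandon the branch.
    * Keep the sets of $\mathcal L$ that contain $a$, avoid $b$ and lie in $\mathcal L_2$.
    * Run REFINE$(h,r+r_2,c(\lambda+\lambda_2),F(\cdot+2e))$ on $Z^+$, obtaining $(r',\lambda',\mathcal L')$. Return $(r',\lambda'+2e,\mathcal L')$.
  - On the branch with no jump, remove from $\mathcal L$ every set that contains $a$ and avoids $b$ for some popular pair $(a,b)$. Delete every particle that flagged an unpopular pair.
- Return $(r,\lambda,\mathcal L)$.

---

**Algorithm** GROW$(h,F)$

**Input:** a tensor $Z$ of norm 1 for each particle.

- Replace each particle by $m^3p^{-2}$ copies sharing its weight equally. Each copy draws an independent point $x$ from $|Z|$.
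- Set $r=1$, $\lambda=K+1$, $\mathcal L=\{\emptyset\}$. Let $E(y)=F(y)+\max_{j\le h}G_{h,j}(y+1)+1$.
- For $t=1,\dots,|N|$:
  - Replace $\mathcal L$ by $\{A\subseteq[t]:A\setminus\{t\}\in\mathcal L\}$.
  - With $F'(y)=2E(\lambda)+E(y+2K+3)$, run REFINE$(h,r,\lambda+1,F')$ on
  $$W=Z^{x,t-1}\otimes\delta_{x_t}+m^{-E(\lambda)}Z^{x,t},$$
  obtaining $(r',\lambda',\mathcal L')$. Set $\mathcal L=\mathcal L'$.
  - If $r'>r$, set $r=r'$ and $\lambda=\lambda'+2K+3$.
- Return $(r,\lambda,\mathcal L)$.

---

A branch is also abandoned if its lattice becomes empty. The algorithm of Theorem 2 runs GROW$(k,F)$ with $F\equiv e$ on a single particle, of weight 1, carrying $\pi$. It lists the lattices returned by all branches.

**3. Error analysis.** Until Section 3.4 we assume that norms can be estimated, and points drawn, as the subroutines require. Unless stated otherwise, constants in $O(\cdot)$ depend only on $k$. All ranks are $O(1)$, all coordinate sets have fewer than $m$ elements, and $m$ is large.

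For a subspace $V\subseteq\ell^1(A)$, let $d(Z,V)$ be the sum of the distances to $V$ of the columns of $Z$ at $A$. Thus $\rho_r(Z;A)$ is the minimum of $d(Z,V)$ over $\dim V\le r$.

We use Auerbach's lemma: every $r$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Extend these functionals by the Hahn–Banach theorem. Then an $r$-dimensional subspace $V$ is the range of a projection $\Pi$ with $\|\Pi\|\le r$ and $\|Z-\Pi Z\|\le(r+1)d(Z,V)$. All projections below are of this kind.

3.1. *Unions of splits.* For $u_1,\dots,u_j\in\ell^1(A)$, let $u_1\wedge\dots\wedge u_j$ be the function $(x^1,\dots,x^j)\mapsto\det[u_l(x^i)]$. Its norm is at most $j!\prod\|u_l\|$. For a matrix $X$, let $\mathrm{vol}_j(X)$ be the sum of the absolute values of its $j\times j$ determinants, over ordered tuples of rows and columns.

LEMMA 1 (Determinants). *We have*

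$$\|u_0\wedge\dots\wedge u_j\|\ge d(u_0,\mathrm{span}(u_1,\dots,u_j))\,\|u_1\wedge\dots\wedge u_j\|,\tag{1}$$

$$\rho_{j-1}(X)^j\le\mathrm{vol}_j(X)\le O(1)\,\|X\|^{j-1}\rho_{j-1}(X).\tag{2}$$

PROOF. For (1), apply to the variable $x^0$ a functional of norm 1 that vanishes on the span and attains the distance at $u_0$.

Bordering a nonsingular $(j-1)\times(j-1)$ submatrix multiplies its determinant by an entry of its Schur complement. That complement, padded with zeros, differs from $X$ by a matrix of rank $j-1$. Hence $\mathrm{vol}_j\ge\mathrm{vol}_{j-1}\,\rho_{j-1}$, which gives the lower bound in (2). The upper bound follows by comparing $X$ with its best approximation of rank $j-1$ and using multilinearity. □

The next lemma is the reason that our losses are polynomial.

LEMMA 2 (Deletion). *Let $H_0,\dots,H_r$ be disjoint subsets of $A$. For every tensor $X$,*

$$\rho_r(X;A)\le O(1)\max_g\rho_r(X;A\setminus H_g).$$

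PROOF. Choose optimal subspaces $V_g\subseteq\ell^1(A\setminus H_g)$ of dimension at most $r$. Define a seminorm on $\ell^1(A)$ by $S(u)=\sum_gd(u,V_g)$.

*The exact case.* Consider arrays with indices $(i_*,i_0,\dots,i_r)$. We claim that there is no $(r+1)$-dimensional space $U$ of arrays such that, for each $g\in\{0,\dots,r\}$, all the arrays obtained from $U$ by fixing $i_g$ lie in one space of dimension at most $r$.

Order the indices lexicographically. The nonzero elements of a $j$-dimensional space have exactly $j$ distinct leading indices. Let $\Sigma$ be the set of leading indices of $U$. If $u$ has leading index $\sigma$, then fixing $i_g=\sigma_g$ gives an array whose leading index is $\sigma$ with entry $g$ deleted. So deleting entry $g$ is not injective on $\Sigma$, and two points of $\Sigma$ differ in entry $g$ only. Join them by an edge. We obtain $r+1$ edges on $r+1$ points, hence a cycle. Going around it changes some entry exactly once, which is impossible. (This last step is Bondy's argument [4].)

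*A uniform gap.* Call unit vectors $u_0,\dots,u_r$ *triangular* if there are functionals $f_i$ of norm 1 with $f_i(u_i)=1$ and $f_i(u_j)=0$ for $i<j$. Such vectors satisfy $\|\sum a_iu_i\|\ge2^{-r}\max|a_i|$. We claim that there is $\gamma>0$, depending only on $r$, such that every triangular system has $\max_iS(u_i)\ge\gamma$.

Suppose that $S(u_i)\le\gamma$ for all $i$. For each $g$, every $u_i$ is within $\gamma$ of a tensor of rank at most $r$ at $H_g$. So all the $u_i$ are within $\gamma$ of a common subspace $U_g\subseteq\ell^1(H_g)$ of dimension at most $r(r+1)$. Projecting onto all the $U_g$ moves each $u_i$ by $O(\gamma)$. The results lie in $U_*\otimes U_0\otimes\dots\otimes U_r$, for a subspace $U_*$ of dimension $O(1)$ on the remaining coordinates. Project each $V_g$ in the same way, including onto $U_*$. The projected $u_i$ are within $O(\gamma)$ of the tensor product of the projected $V_g$ with $U_g$.

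In a product of Auerbach bases, the norm is within a factor $O(1)$ of the Euclidean norm. If examples existed with $\gamma\to0$, we could pass to a subsequence along which all dimensions are constant and all vectors and subspaces converge. The limiting vectors would be independent, contradicting the exact case.

*Conclusion.* Choose greedily unit vectors $u_i\in\bigcap_{j<i}\ker f_j$ with $S(u_i)<\gamma$, together with functionals $f_i$ of norm 1 such that $f_i(u_i)=1$. This stops after at most $r$ steps. So there is a subspace $U$ of codimension at most $r$ on which $S\ge\gamma\|\cdot\|$.

Equip $\ell^1(A)$ with the norm $S'=S+\tau\|\cdot\|$, where $\tau>0$. Lift an Auerbach basis of the quotient by $U$ to vectors $z_i$ with $S'(z_i)=1$. Every $u$ equals $\sum a_iz_i+u'$ with $|a_i|\le S'(u)$ and $u'\in U$. Therefore

$$d(u,\mathrm{span}(z_i))\le\|u'\|\le(r+1)S'(u)/\gamma.$$

Sum over the columns of $X$ and let $\tau\to0$. □

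LEMMA 3 (Unions). *Let $r\ge1$ and $A=A_1\cup\dots\cup A_l$. Then $\rho_r(X;A)\le l^{O(1)}\rho_r(X;A')$ for some union $A'$ of at least one and at most $r$ of the $A_j$.*

PROOF. If $l>r$, divide the sets into $r+1$ groups of nearly equal size. Let $H_g$ consist of the coordinates covered only by sets of group $g$. Then $A\setminus H_g$ is the union of the sets outside that group. Lemma 2 thus discards a fraction at least $1/(2r+2)$ of the sets at the cost of a constant factor. Repeat $O(\log l)$ times. □

3.2. *Analysis of one round.* In this subsection $Z$ is $(r,\lambda,e)$-flat on $\mathcal L$, where $r\le k$ and $e\ge c\lambda$. Put $\xi=m^{-e}$, so that $\theta=\xi^{3/2}$. The symbol $\lesssim$ hides a factor $m^{O(\lambda)}$. The integer $c$ is chosen large compared with all the constants hidden in this subsection. Flatness is unchanged when every set of $\mathcal L$ is replaced by its complement, so each lemma also applies on the other side of a split.

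For $A\in\mathcal L$, let $\tilde Z_A$ be a best approximation of $Z$ of rank $r$ at $A$, and let $V_A$ be its column space. Write

$$\tilde Z_A=\sum_{i=1}^ru_i\otimes w_i,$$

where $(u_i)$ is an Auerbach basis of $V_A$. Since $\rho_{r-1}(\tilde Z_A;A)\ge m^{-\lambda}/2$, each $w_i$ is at distance at least $m^{-\lambda}/2$ from the span of the others. Hence there are functionals $\psi_i$ with $\psi_i(w_j)=\delta_{ij}$ and $\|\psi_i\|\lesssim1$.

LEMMA 4 (Determinant test). *For $A\in\mathcal L$ and every tensor $X$,*

$$\|L_A\|\lesssim1,\qquad\|L_AZ\|\lesssim\xi,\qquad d(X,V_A)\lesssim\|L_AX\|+\xi\|X\|.$$

PROOF. Define $\tilde L$ like $L_A$, with $\tilde Z_A$ in place of $Z$. Multilinearity gives $\|L_A\|\lesssim1$ and $\|L_A-\tilde L\|\lesssim\xi$. Moreover,

$$\tilde Lu=(u\wedge u_1\wedge\dots\wedge u_r)\otimes(w_1\wedge\dots\wedge w_r).$$

So $\tilde L$ vanishes on $V_A$, and $d(u,V_A)\lesssim\|\tilde Lu\|$ by (1). Sum over columns. □

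*Locality.* We show next that membership in $V_A$ can be tested on the sets $\bar a$ alone.

LEMMA 5 (Locality). *For nonempty $A\in\mathcal L$ and every tensor $X$,*

$$d(X,V_A)\lesssim\sum_{a\in A}\|L_{\bar a}X\|+\xi\|X\|.$$

PROOF. Let $S(X)=\sum_{a\in A}d(X,V_{\bar a})$. We first show that, for every $X$,

$$\rho_r(X;A)\lesssim S(X).\tag{3}$$

Let $T\in\mathcal L$ with $T\subseteq A$, let $a\in A$, and put $I=T\cap\bar a\in\mathcal L$. By flatness, there is a functional $\phi$ of norm at most 1 on $\ell^1(\bar a\setminus I)$ such that $\rho_{r-1}(\phi\tilde Z_{\bar a};I)\ge m^{-\lambda}/2$.

Take a unit vector $u\in V_{\bar a}$ and a functional $f$ of norm 1 with $f(u)=1$. Then $\tilde Z_{\bar a}-u\otimes f\tilde Z_{\bar a}$ has rank at most $r-1$. Applying $\phi$ gives $\|\phi u\|\,\|\tilde Z_{\bar a}\|\ge m^{-\lambda}/2$. So $\phi$ maps $V_{\bar a}$ injectively into $\ell^1(I)$, and there is a map $R:\ell^1(I)\to\ell^1(\bar a)$ with $\|R\|\lesssim1$ such that $R\phi$ is the identity on $V_{\bar a}$.

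It follows that $\|X-R\phi X\|\lesssim d(X,V_{\bar a})$. Since $R$ acts inside $T$ and $\phi$ acts outside $T$,

$$\rho_r(X;T\cup\bar a)\lesssim\rho_r(X;T)+d(X,V_{\bar a}).$$

Starting from $\rho_r(X;\bar a)\le d(X,V_{\bar a})$, this bounds $\rho_r$ on every union of at most $r$ sets $\bar a$. As $A=\bigcup_{a\in A}\bar a$, Lemma 3 gives (3).

Next, $u_i=\psi_i\tilde Z_A$ and $d(\tilde Z_A,V_{\bar a})\le2\xi$. Therefore

$$S(u)\lesssim\xi\|u\|\qquad\text{for }u\in V_A.\tag{4}$$

Let $u_0$ be a unit vector at distance 1 from $V_A$. By (1), $\|u_0\wedge\dots\wedge u_r\|\ge1$. So the matrix with columns $u_0,\dots,u_r$ is at distance $\Omega(1)$ from rank $r$. Apply (3) to this matrix. By (4) and $e\ge c\lambda$, we obtain $1\lesssim S(u_0)$.

Finally, write any $u\in\ell^1(A)$ as $u'+u''$ with $u''\in V_A$ and $\|u'\|=d(u,V_A)$. Then

$$d(u,V_A)\lesssim S(u')\le S(u)+S(u'')\lesssim S(u)+\xi\|u\|.$$

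Sum over columns and use Lemma 4. □

*Passing the test.* A split that survives a round is more accurate than it was known to be before.

LEMMA 6 (Sharpening). *Let $A\in\mathcal L$. If $\|Y_{ab}\|\le2\theta$ for all $a\in A$ and $b\notin A$, then $\rho_r(Z;A)\le m^{-e-1}$.*

PROOF. We may assume that both sides are nonempty. Let $\Pi,\Pi'$ be projections onto the column and row spaces of $\tilde Z_A$. Put $Q=\mathrm{id}-\Pi$ and $Q'=\mathrm{id}-\Pi'$. Since $\|Q'Z\|\lesssim\xi$ and $\|L_{\bar a}Z\|\lesssim\xi$, Lemma 5, applied once on each side, gives

$$\|QQ'Z\|\lesssim\sum_{a\in A}\|Q'L_{\bar a}Z\|+\xi^2\lesssim\sum_{a\in A,\,b\notin A}\|Y_{ab}\|+\xi^2\lesssim\theta.$$

Let $\Delta=Z-\tilde Z_A$. Then $\Delta=\Pi\Delta+\Pi'Q\Delta+QQ'Z$. Write $\Pi\Delta=\sum u_i\otimes w_i'$ and $\Pi'Q\Delta=\sum u_i'\otimes w_i$. The coordinate functionals of the $u_i$, and the $\psi_i$, show that $\|w_i'\|,\|u_i'\|\lesssim\xi$. Now

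$$Z=\sum_i(u_i+u_i')\otimes(w_i+w_i')-\sum_iu_i'\otimes w_i'+QQ'Z.$$

Hence $\rho_r(Z;A)\lesssim\theta$, which suffices because $e\ge c\lambda$. □

*Failing the test.* In the next two lemmas $(a,b)$ is an open pair with $\|Y_{ab}\|\ge\theta/2$, and $Y=Y_{ab}/\|Y_{ab}\|$.

LEMMA 7 (Rank reduction). *Suppose that $A^*\in\mathcal L$ contains $a$ but not $b$, and that $\rho_h(Z;A^*)\le\xi^2$, where $1\le h\le k$. Then $\rho_{h-1}(Y;A^*)\le m^{-e/3}$.*

PROOF. Let $Z^*$ be a best approximation of rank at most $h$ at $A^*$. Its norm is at least $m^{-\lambda}/2$. Expanding its columns in an Auerbach basis, we find functionals $f,g$ of norm 1, on $A^*$ and on its complement, with $z=fgZ^*\ge m^{-\lambda}/(2h)$. The matrix

$$Z^*-z^{-1}(gZ^*)\otimes(fZ^*)$$

has rank at most $h-1$, since its columns lie in the column space of $Z^*$ and in $\ker f$. Apply $L_{\bar a}L_{\underline b}$. This does not increase the rank, because $\bar a$ and $\underline b$ lie on opposite sides of $A^*$. By Lemma 4, the image of the second term has norm at most $z^{-1}\|L_{\bar a}Z^*\|\|L_{\underline b}Z^*\|\lesssim\xi^2$. So $\rho_{h-1}(Y_{ab};A^*)\lesssim\xi^2$ and $\rho_{h-1}(Y;A^*)\lesssim\xi^{1/2}$. □

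LEMMA 8 (Joining). *Let $\mathcal L'\subseteq\mathcal L$ be a lattice of sets that contain $a$ but not $b$.*

(i) *If $Y$ is $(r_2,\lambda_2,e_2)$-flat on $\mathcal L'$, with $r_2\le k$ and $c(\lambda+\lambda_2)\le e_2\le e/5$, then $Z^+$ is $(r+r_2,c(\lambda+\lambda_2),e_2-1)$-flat on $\mathcal L'$.*

(ii) *For all $h$ and $A\in\mathcal L'$, $\rho_h(Z^+;A)\le m^{2e}\rho_h(Z;A)$. If $Z^+$ is $(r',\lambda',e')$-flat on $\mathcal L'$, then $Z$ is $(r',\lambda'+2e,e')$-flat on $\mathcal L'$.*

PROOF. (i) The off-diagonal blocks of $Z^+$ have total norm $\lesssim\xi^{1/4}$, hence at most $m^{-e_2}$. This gives the bounds on the norm and on $\rho_{r+r_2}$.

Let $I\subseteq A$ be in $\mathcal L'$. Choose functionals $\phi_0,\phi_1$ on $\ell^1(A\setminus I)$ attaining $v_r(Z;I,A)$ and $v_{r_2}(Y;I,A)$. Put $\phi_y=(1-y)\phi_0+y\phi_1$, and consider $2k+1$ equally spaced values of $y$ in $[0,1]$.

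The array of $r\times r$ determinants of $\phi_yZ$ is a polynomial of degree at most $r$ in $y$. By (2), its norm at $y=0$ is at least $m^{-r\lambda}$. By Lagrange interpolation, $\mathrm{vol}_r(\phi_yZ)\ge m^{-O(\lambda)}$ at all but $r$ of our values. Likewise $\mathrm{vol}_{r_2}(\phi_yY)\ge m^{-O(\lambda_2)}$ at all but $r_2$ of them.

At a value where both hold, the block-diagonal matrix $\phi_yZ\oplus\phi_yY$ has $\mathrm{vol}_{r+r_2}\ge m^{-O(\lambda+\lambda_2)}$. By (2), its distance from rank $r+r_2-1$ is at least $2m^{-c(\lambda+\lambda_2)}$. The off-diagonal blocks change this distance by at most $m^{-e_2}$.

(ii) The two maps that turn $Z$ into $Z^+$ act within $\bar a$ and $\underline b$, and the product of their norms is at most $m^{2e}$. Conversely, $Z$ is recovered from $Z^+$ by fixing the new coordinates, which is a map of norm 1 on each side. □

3.3. *Bounding error propagation.* Lemma 6 stops the error from accumulating as coordinates are freed. The next lemma does the same for the conditioning.

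LEMMA 9 (Slices). *Let $Z$ be any tensor on $N$, and let $R\subseteq N$. For $\omega\in\mathcal C^R$, let $Z_\omega$ be obtained by fixing $R$ to $\omega$, without rescaling. For $I\subseteq A\subseteq N$,*

$$\sum_\omega v_r(Z_\omega;I\setminus R,A\setminus R)\le O(1)\big[v_r(Z;I,A)+\rho_r(Z;I)+\rho_r(Z;A)\big].$$

PROOF. Project $Z$ onto optimal subspaces on $I$ and on $N\setminus A$. This moves it by $O(\rho_r(Z;I)+\rho_r(Z;A))$. By the Lipschitz property, we may thus assume that $Z\in U_1\otimes U_2\otimes U_3$, for subspaces of dimensions at most $r,r^2,r$ on the three parts.

Write $\omega=(\omega_1,\omega_2,\omega_3)$ accordingly, and let $(u_{ij})_j$ be an Auerbach basis of $U_i$. On $U_i$, fixing $\omega_i$ agrees with a map on the whole space of norm at most $\nu_i(\omega_i)=\sum_j\|(u_{ij})_{\omega_i}\|$. So the term indexed by $\omega$ is at most $\nu_1(\omega_1)\nu_2(\omega_2)\nu_3(\omega_3)\,v_r(Z;I,A)$. Finally, $\sum_{\omega_i}\nu_i(\omega_i)=\dim U_i$. □

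*The correct branch.* Follow the split $A^*$ through the execution, restricting it to $[t]$ in GROW and extending it at jumps. The *correct branch* jumps whenever some popular pair has $a\in A^*$ and $b\notin A^*$, using the first such pair, and otherwise does not jump.

In a call to GROW$(h,F)$, a *reset time* is $t_0=0$ or a time at which $r$ increases. With the values of $r,\lambda,\mathcal L$ at the end of that step, let $\mathcal G$ be the event, for $x$ drawn from $|Z|$, that

$$v_r(Z^{x,t_0};I,A)\ge m^{K+1-\lambda}\qquad\text{for all }I\subseteq A\text{ in }\mathcal L.$$

On the correct branch, we call a particle and all its later copies *spoiled* if its point $x$ satisfies one of the following.

- (S1) For some $t$, $\mathbb P[x_t\mid x_{>t}]<p/m$.
- (S2) For some $t$, $\rho_h(Z^{x,t};A^*\cap[t])>\rho_h(Z;A^*)/p$.
- (S3) At a reset time $t_0$, $x\in\mathcal G$ but $\mathbb P[\mathcal G\mid x_{>t}]<p$ for some $t\ge t_0$.

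A particle that is neither spoiled nor deleted is *sound*.

LEMMA 10 (Survival). *Every branch has at most $J$ jumps. With probability at least $1-\exp(-m)$, a sound particle exists throughout the first $m$ rounds of the correct branch.*

PROOF. Within a call to GROW$(h,F)$, each jump with first parameter $h$ either raises $r$ or is abandoned. So there are at most $h$ of them, and each calls GROW$(h-1,\cdot)$ at most once. The total number satisfies $J_h\le h(1+J_{h-1})$, whence $J_k\le3\cdot k!$.

A jump keeps a fraction at least $m^{-4}$ of the weight. A round with no jump deletes a fraction at most $m^2\cdot m^{-4}$. So the weight stays at least $m^{-4J}/2$ for $m$ rounds.

For fixed $t_0,r,\lambda,\mathcal L$, each of (S1)–(S3) has probability at most $mp$. The values of $\lambda$ are bounded by constants fixed below, so there are $2^{O(m^2)}$ choices of these parameters. By Hoeffding's inequality, the frequencies of all these events among the $m^3p^{-2}$ copies of a particle are at most $2mp$, except with probability $2^{O(m^2)}\exp(-2m^3)$. This covers lattices that depend on the points drawn. There are polynomially many particles and $O(1)$ resets. So the spoiled weight is $O(mp)=O(m^{-4J-1})$, which is less than $m^{-4J}/2$. □

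We work on this event. The constants below are defined by a recursion that involves neither $m$ nor the data. They bound the returned values of $\lambda$, and the number of rounds per call to REFINE, on every branch. Each jump multiplies the number of coordinates by $O(1)$. A branch therefore has at most a constant times $n$ rounds and coordinates, which is less than $m$ if $C$ is large.

PROPOSITION 1 (GROW). *For $1\le h\le k$ and every $F$, there are constants $\bar\lambda,s$ with the following property. Suppose that all sound particles have $\rho_h(Z;A^*)\le m^{-s}$. Then the correct branch of* GROW$(h,F)$ *returns $r\le h$, $\lambda\le\bar\lambda$ and a lattice containing $A^*$, on which the tensors of all sound particles are $(r,\lambda,F(\lambda))$-flat.*

PROPOSITION 2 (REFINE). *For $1\le r\le h\le k$, there is a function $G_{h,r}(\lambda)\ge c\lambda$ such that, for all $\lambda$ and $F$, there are constants $\bar\lambda,s$ with the following property. Suppose that $A^*\in\mathcal L$, and that the tensors of all sound particles are $(r,\lambda,G_{h,r}(\lambda))$-flat on $\mathcal L$ and have $\rho_h(Z;A^*)\le m^{-s}$. Then the correct branch of* REFINE$(h,r,\lambda,F)$ *returns $r'\in[r,h]$, $\lambda'\le\bar\lambda$ and a sublattice of $\mathcal L$ containing $A^*$, on which the tensors of all sound particles are $(r',\lambda',F(\lambda'))$-flat.*

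We use induction on $h$. For each $h$, we first prove Proposition 2 by downward induction on $r$, and then prove Proposition 1.

PROOF OF PROPOSITION 2. For $h=1$, put $G_{1,1}(\lambda)=c\lambda$. For $h>1$, let $G^+(y)$ be the maximum of $cy$ and the $G_{h,j}(y)$ with $r<j\le h$, and put

$$F_2(y)=G^+(c(\lambda+y))+1.$$

Let $\bar\lambda_2,s_2$ be the constants of Proposition 1 for $h-1$ and $F_2$. Define

$$G_{h,r}(\lambda)=\max\Big\{c\lambda,\ 3s_2,\ 5\max_{y\le\bar\lambda_2}F_2(y)\Big\}.$$

This does not depend on $F$.

Suppose that round $e$ begins with $A^*\in\mathcal L$ and all sound tensors $(r,\lambda,e)$-flat. If the correct branch does not jump, then $A^*$ is not removed. For a remaining set $A$ and a remaining particle, no pair with $a\in A$ and $b\notin A$ was flagged. By Lemma 6, the sound tensors are now $(r,\lambda,e+1)$-flat. If no round has a jump, we are done.

Suppose that there is a jump in round $e<F(\lambda)$, and take $s\ge2F(\lambda)$. By Lemma 7, the sound particles that are kept have $\rho_{h-1}(Y;A^*)\le m^{-e/3}$. This is impossible for $h=1$, since $\rho_0(Y;A^*)=1$.

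For $h>1$ we have $e/3\ge s_2$, so Proposition 1 applies. It makes $Y$ $(r_2,\lambda_2,F_2(\lambda_2))$-flat on a lattice containing $A^*$. Put $\lambda_3=c(\lambda+\lambda_2)$. By Lemma 8, $Z^+$ is $(r+r_2,\lambda_3,G^+(\lambda_3))$-flat on the new lattice, and $\rho_h(Z^+;A^*)\le m^{2e-s}$.

Flatness gives $\rho_{r+r_2-1}(Z^+;A^*)\ge m^{-\lambda_3}$. So $r+r_2\le h$ when $s>2e+\lambda_3$, and the branch is not abandoned. For $s$ large enough, the induction hypothesis applies to $Z^+$ and makes it $(r',\lambda',F(\lambda'+2e))$-flat. Lemma 8(ii) gives the conclusion for $Z$.

Only finitely many values of $e,r_2,\lambda_2$ can occur, so $s$ and $\bar\lambda$ can be chosen to serve for all of them. □

PROOF OF PROPOSITION 1. We show that the following hold after step $t$, where $t_0$ is the last reset time.

- The lattice contains $A^*\cap[t]$, and the intersections of its sets with $[t_0]$ belong to the lattice of time $t_0$.
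- For every sound particle, $Z^{x,t}$ is $(r,\lambda,E(\lambda))$-flat, and $x$ lies in the event $\mathcal G$ of time $t_0$.

At $t=0$ the slice is the scalar $\pm1$, and both statements hold with $r=1$ and $\lambda=K+1$.

Consider step $t$. We have $W=DZ^{x,t}$, where $D$ is a diagonal map on coordinate $t$. It multiplies the symbol $x_t$ by $1/\mathbb P[x_t\mid x_{>t}]+m^{-E(\lambda)}$, and the other symbols by $m^{-E(\lambda)}$. For a sound particle, (S1) fails, so

$$\|D\|\le m^{K+2},\qquad\|D^{-1}\|\le m^{E(\lambda)}.$$

Since (S2) fails, $\rho_h(W;A^*\cap[t])\le m^{2K+2-s}$.

Tensoring with a point mass preserves flatness on the enlarged lattice. By the Lipschitz property, $W$ is then $(r,\lambda+1,G_{h,r}(\lambda+1))$-flat. For $s$ large, Proposition 2 applies and makes $W$ $(r',\lambda',F'(\lambda'))$-flat. Applying $D^{-1}$, we get for all sets $A$ of the new lattice

$$\rho_{r'}(Z^{x,t};A)\le m^{-E(\lambda)-E(\lambda'+2K+3)}.$$

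This is the required accuracy, whether or not $\lambda$ is updated. It remains to bound $v_{r'}$ from below.

If $r'>r$, then $v_{r'}(Z^{x,t};I,A)\ge m^{-\lambda'}/\|D\|\ge m^{-\lambda'-K-2}$. With the updated value of $\lambda$, this says that $x$ lies in the new event $\mathcal G$.

If $r'=r$, we go back to time $t_0$. Since (S3) fails, $\mathbb P[\mathcal G\mid x_{>t}]\ge p$. Apply Lemma 9 to $Z^{x,t}$ with $R=\{t_0+1,\dots,t\}$. Its left side is the conditional expectation, given $x_{>t}$, of $v_r(Z^{x,t_0};I\cap[t_0],A\cap[t_0])$. Therefore

$$m^{1-\lambda}=p\,m^{K+1-\lambda}\le O(1)\big[v_r(Z^{x,t};I,A)+2m^{-E(\lambda)}\big].$$

So $v_r(Z^{x,t};I,A)\ge m^{-\lambda}$, with no loss in $\lambda$.

Thus $\lambda$ changes at most $h-1$ times, each time to a value bounded in terms of the previous one. This gives $\bar\lambda$, and a value of $s$ that serves for all calls to REFINE. At the last step the slice is $Z$ itself, and $E(\lambda)\ge F(\lambda)$. □

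3.4. *Sampling.* Call a distribution *basic* if it is a product, over disjoint sets of coordinates, of point masses and of conditional marginals of $\pi$ with their coordinates renamed. The oracle provides conditional samples from any basic distribution. A *simple tensor* is an explicit rational combination $\sum c_l\mu_l$ of basic distributions. Its *size* is the length of its description plus $\sum|c_l|$.

LEMMA 11 (Sampling). *Suppose that we are given a simple tensor of size $B$ within $\tau$ of $Z$. Each of the following can be done in time $\mathrm{poly}(B,m,1/\tau)$, with failure probability $O(m\sqrt\tau)$.*

(i) *Estimate $\|Z\|$ to within $O(\tau)$.*

(ii) *If $\|Z\|=1$, draw a point $x$ that agrees under a coupling with a sample from $|Z|$, and find for each $t$ a simple tensor within $O(\sqrt\tau)$ of $Z^{x,t}$.*

PROOF. We store empirical conditional distributions, as in [14]. For each $l$, $t$ and $x_{>t}$, estimate $\mu_l(\cdot\mid x_{>t})$ on coordinate $t$ from $T$ samples. Do this the first time the estimate is needed, and reuse it afterward. The estimates define a distribution $\hat\mu_l$ from which we can sample, and whose probabilities $\hat\mu_l(x_{>t})$ we can compute exactly. Coupling one coordinate at a time gives $\mathbb E\|\hat\mu_l-\mu_l\|\le m\sqrt{|\mathcal C|/T}$. For a polynomial $T$, we thus have $\sum|c_l|\|\hat\mu_l-\mu_l\|\le\tau$ with probability at least $1-\tau$.

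The tensor $\hat Z=\sum c_l\hat\mu_l$ is within $2\tau$ of $Z$. It satisfies $|\hat Z|\le B\mu$, where $\mu$ is the mixture of the $\hat\mu_l$ with weights proportional to $|c_l|$. Averaging $|\hat Z|/\mu$ over samples from $\mu$ gives (i). Rejection sampling gives a point whose law is within $O(\tau)$ of $|Z|$.

For $\omega=x_{>t}$, put $X_\omega=\sum_lc_l\hat\mu_l(\omega)\mu_l(\cdot\mid\omega)$. This is a simple tensor, since $\hat\mu_l(\omega)>0$ implies $\mu_l(\omega)>0$. Also $\sum_\omega\|X_\omega-Z_\omega\|\le2\tau$. Under $|Z|$, the value $\omega$ has probability $\|Z_\omega\|$. By Markov's inequality, except with probability $3\sqrt\tau$,

$$\|X_\omega-Z_\omega\|\le\sqrt\tau\,\|Z_\omega\|\qquad\text{and}\qquad\|Z_\omega\|\ge\sqrt\tau\,\mu(\omega).$$

The tensor $X_\omega/\mu(\omega)$ then has coefficient sum at most $B$ and norm $\Omega(\sqrt\tau)$. Normalize it using (i). □

PROOF OF THEOREM 2. With exact sampling, Proposition 1 shows that the correct branch returns a lattice containing $A^*$ on which $\pi$ is $(r,\lambda,e)$-flat for some $r\le k$. It remains to bound the cost. Here constants may also depend on $e$.

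A branch is specified by at most $J$ triples consisting of a round and a pair. So there are $m^{O(1)}$ branches, each with $m^{O(1)}$ particles.

Every tensor in the algorithm is obtained from $\pi$ by $O(1)$ operations: slices, sums, scalings, normalizations and tensor products on disjoint coordinates. Indeed, $W$ is formed directly from the input of GROW, and expanding the determinants writes $Y_{ab}$ as a sum of $O(1)$ signed tensor products of copies of $Z$. On every branch, all norms are at most $m^{O(1)}$, and $Y_{ab}$ is normalized only when $\|Y_{ab}\|\ge\theta/2$.

We keep a simple tensor close to each exact one. By Lemma 11, an operation turns an error $\tau$ into at most $m^{O(1)}\sqrt\tau$, at a cost polynomial in $m$, $1/\tau$ and the current size. The errors do not depend on the sizes, and the operations have bounded depth. So we may start from a sufficiently small inverse power of $m$. All estimates are then within $\theta/2$, and all points agree with exact samples, except with probability $1/(2m)$. We stop the algorithm if it exceeds the resulting polynomial time bound. □

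3.5. *From splits to the distribution.* The recursion has depth $O(\log n)$, so we can afford a constant factor per level, both in the number of subproblems and in the accuracy.

Let $A$ be a split with complement $B$, and let $\eta>0$. Given $y_1,\dots,y_k\in\mathcal C^B$ and $x_1,\dots,x_k\in\mathcal C^A$, put $u_j=\pi(\cdot\mid y_j)$ and $w_i=\pi(\cdot\mid x_i)$. For a $k\times k$ matrix $\Gamma$, define

$$\Psi=\Big\|\pi-\sum_{i,j}\Gamma_{ji}u_j\otimes w_i\Big\|+\eta\sum_j\Big\|\sum_i\Gamma_{ji}w_i\Big\|+\eta\sum_i\Big\|\sum_j\Gamma_{ji}u_j\Big\|+\eta^2\sum_{i,j}|\Gamma_{ji}|.$$

If $\hat u_j,\hat w_i$ are within $\eta$ of $u_j,w_i$, then

$$\Big\|\pi-\sum_{i,j}\Gamma_{ji}\hat u_j\otimes\hat w_i\Big\|\le\Psi.\tag{5}$$

LEMMA 12 (Two halves). *Let $0<\eta<1$, let $T$ be at least a large constant times $\eta^{-2}$, and suppose that $\rho_k(\pi;A)\le\eta/T^2$. Draw $T$ samples from $\pi$. With probability $1-O(1/T)$, one can choose the $x_i$ and $y_j$ among their restrictions, and a matrix $\Gamma$, such that $\Psi=O(\eta)$. The entries of $\Gamma$ can be taken to be multiples of $\eta$ of size $O(1/\eta)$.*

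PROOF. Let $V$ be an optimal column space of dimension at most $k$, and let $\tilde u_y\in V$ be nearest to $\pi(\cdot\mid y)$. The mean distance between them is at most $\eta/T^2$. With probability at least $1-1/T$, the distance is at most $\eta$ for all sampled $y$.

Among the sampled $\tilde u_y$, choose a basis of their span with largest determinant (a barycentric spanner [2]). Repeat elements to obtain $y_1,\dots,y_k$. By Cramer's rule, all sampled vectors lie in the box $\{\sum_j\gamma_j\tilde u_{y_j}:|\gamma_j|\le1\}$. The probability that some box defined by $k$ samples contains all the others, but contains a fresh $\tilde u_y$ with probability less than $1-\eta$, is at most $T^k(1-\eta)^{T-k}\le1/T$.

Put $g_j(y)=\pi(y)\gamma_j(y)$ if $\tilde u_y$ is in the box, and $g_j(y)=0$ otherwise. Then $\|g_j\|\le1$ and $\|\pi-\sum u_j\otimes g_j\|=O(\eta)$. The same argument applies to the rows.

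Now append $k$ zero rows and $k$ zero columns to the flattening. Let $u_j^+$ be $u_j$ with an entry $\eta$ in the $j$th new row, and define $w_i^+$ likewise. Since $\|g_j\|\le1$, the matrix $\pi$ is within $O(\eta)$ of a matrix whose columns lie in the span of the $u_j^+$, and similarly for its rows. Projecting on both sides gives $\Gamma$ with

$$\Big\|\pi-\sum\Gamma_{ji}u_j^+\otimes w_i^+\Big\|=O(\eta).$$

The left side is exactly $\Psi$. Its last term shows that $\Gamma_{ji}=O(1/\eta)$. Rounding to multiples of $\eta$ changes $\Psi$ by $O(\eta)$. □

PROOF OF THEOREM 1. We describe a procedure that returns a formula $\hat\pi$ with $\|\hat\pi-\pi\|\le\varepsilon'$. For $n=1$, it returns an empirical distribution. For $n\ge2$, put $\eta=\varepsilon'/c_1$, where $c_1$ is a large constant depending on $k$.

Some edge of the tree gives a split $A^*$ of rank at most $k$ with $n/3\le|A^*|\le2n/3$. Apply Theorem 2 with $e=1$ and $m\ge T^2/\eta$. In each lattice of the list, compute a maximal chain, by starting from the least set and repeatedly adding the $\bar a$ that gives the smallest strict increase. Keep a set of the chain with size in $[n/6,5n/6]$, if there is one.

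There is one if the lattice contains $A^*$. Otherwise the chain would have consecutive sets $A\subset A'$ with $|A|<n/6$ and $|A'|>5n/6$, and $(A\cup A^*)\cap A'$ would lie strictly between them.

For each set kept, try all the polynomially many choices in Lemma 12. Estimate $\Psi$ to within $\eta$ by Lemma 11, and take the best choice. It has $\Psi\le c_1\eta$. The $2k$ distributions $u_j,w_i$ have width at most $k$ and at most $5n/6$ coordinates, and we have their conditional oracles. Learn them recursively to accuracy $\eta$ and combine them as in (5).

The depth is $O(\log n)$. So there are $n^{O(1)}$ calls, and the smallest accuracy required is $\varepsilon'/n^{O(1)}$. Taking $T$ and $m$ to be large enough polynomials makes the total failure probability at most $\delta$.

Finally, take $\varepsilon'=\varepsilon/n$. The formula $\hat\pi$ has polynomial size and multiplies only functions of disjoint coordinates, so its marginals are computable in polynomial time. Define a distribution $q$ by making $q(x_t\mid x_{<t})$ proportional to $\max\{\hat\pi(x_{\le t}),0\}$, and uniform if all these numbers vanish. This gives an evaluator and a generator.

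Nonzero vectors satisfy $\|u\|\cdot\big\|u/\|u\|-w/\|w\|\big\|\le2\|u-w\|$. Coupling $\pi$ and $q$ one coordinate at a time therefore bounds their total variation distance by $n\|\pi-\hat\pi\|\le\varepsilon$. □

**4. Concluding remarks.** We end with some questions.

- Our exponent grows quickly with $k$, and the compactness argument in Lemma 2 gives no explicit value. Is there an algorithm that is also polynomial in $k$, as there is for HMMs of known order [14]?
- Different subproblems may choose different splits. Can one output a single phylogeny, perhaps with polynomially many states?
- With ordinary samples and an unknown tree, two states are tractable and four are hard under the noisy parity assumption. The case of three states is not settled by our methods.

## APPENDIX: PROOF OF THE HARDNESS RESULT

PROOF OF THEOREM 3. We start from a version of the caterpillar of [16]. Let $z\in\{0,1\}^d$ be the unknown parity. Let $S_0,x_1,\dots,x_d$ be independent uniform bits, and put $S_i=S_{i-1}\oplus z_ix_i$. The $i$th vertex of the spine has state $(S_{i-1},x_i)$ and a leaf that reports $x_i$. The first vertex has another leaf, which reports $S_0$. The last has another leaf, which reports $S_d$ flipped with probability $\alpha$. The second bit of each leaf is uniform.

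Every edge applies a permutation and then refreshes one bit, and one edge also applies the flip. A sample of the leaves can be produced from a noisy parity example without knowing $z$.

Let $l=\lceil\log_2d\rceil$. Subdivide each edge into $l$ edges. The first applies the permutation and any flip, and each of the $l$ refreshes the bit with probability $1-\gamma$. Join every new vertex to the root of its own complete binary tree of depth $l$. The joining edge and the edges of this tree refresh the whole state with probability $1-\gamma$.

The new tree does not depend on $z$ and has $n=\Theta(d^2\log d)$ leaves. Every vertex is uniform. The determinants have absolute value $\gamma^2$, $\gamma^2(1-2\alpha)^2$ or $\gamma^3$. Let $\gamma$ be a power of 2 within a factor 2 of $\beta_n^{1/4}$. For large $d$, all three values lie in $(\beta_n,1/2)$.

Except with probability $O(n\gamma^l)=d^{-\omega(1)}$, a refresh occurs on every subdivided edge, and on every path from a subdividing vertex down to a leaf of its own tree. So the leaf distribution is within $d^{-\omega(1)}$ of the following distribution $\pi_0$. The old leaves follow the caterpillar, and the attached trees are run independently from a fixed state. We can sample from $\pi_0$ using parity examples, and polynomially many samples cannot distinguish it from the phylogeny.

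A polynomial-time learner run on these samples therefore returns, with probability $1-\delta-o(1)$, an evaluator for some $q$ with $\|q-\pi_0\|\le2\varepsilon+o(1)$. Given a uniform $x$, sample all the other leaf bits except the one that reports $S_d$. Choose for that bit the value that is more likely under $q$, and add $S_0$.

Under $\pi_0$, the correct value is more likely than the wrong one by $1-2\alpha$ times the probability of the other bits. So this predicts the parity of $x$ with error probability at most $\|q-\pi_0\|/(1-2\alpha)$, contradicting the noisy parity assumption. □
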